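# The Breakdown Point of Homology: A Minimal Trimming Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how many arbitrary outliers the Betti numbers of a sampled manifold can withstand. The signal has density at least $f$ on a closed $d$-dimensional manifold of reach at least $\tau$, and a proportion $\lambda$ of the data is arbitrary. Let $\sigma_d$ be the volume of the unit $d$-sphere. For every $d\ge2$ and every codimension, the number of connected components can be estimated consistently if and only if $\lambda/(1-\lambda)<f\tau^d\sigma_d$, provided that the model allows two components. The same condition suffices for all Betti numbers up to degree $cd/\log d$. The $k$-th Betti number on its own breaks down at $f\tau^d\sigma_{d-k}$, up to a factor depending only on $k$. These levels are exponentially larger in $d$ than those obtained from Hausdorff stability. They are attained, without knowledge of $\lambda$, by the persistence diagram of a minimally trimmed sample.

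## 1 Introduction

Topological Data Analysis infers the components, loops and voids of an unknown shape from a finite sample. Outliers can create such features and can also destroy them. A natural remedy is to trim the sample before computing persistent homology. Any such remedy has a limit, because sufficiently many outliers can imitate a piece of a different shape. In robust statistics this limit is called the breakdown point, and this article locates it for Betti numbers.

### 1.1 Literature Review and Contribution

Niyogi, Smale and Weinberger (2008) showed that the homology of a manifold of positive reach can be recovered from a sample. Uniformly distributed outliers can be removed whatever their proportion (Balakrishnan et al., 2012; Aamari and Levrard, 2018). For arbitrary outliers, the available tools include the distance to a measure (Chazal, Cohen-Steiner and Mérigot, 2011; Buchet et al., 2016; Chazal et al., 2018), median-of-means filtrations (Vishwanath et al., 2022) and Huberized filtrations (Mahato and Dhar, 2026).

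Our starting point is Mahato and Dhar (2025). They trim by average pairwise distance, with the aim of recovering the topology of $\mathbb P_{\rm signal}$ from a sample of $(1-\lambda)\mathbb P_{\rm signal}+\lambda\mathbb P_{\rm outlier}$, where $\mathbb P_{\rm outlier}$ is arbitrary. Their theorem compares the trimmed sample with the trimmed population. It does not say for which $\lambda$ trimming, or any other method, recovers the topology of the signal.

The existing guarantees for arbitrary outliers locate the support up to the radius of a ball of mass $\lambda$. To deduce the homology, this radius must be smaller than the reach $\tau$. On a sphere of radius $\tau$, a ball of radius $\tau$ centred on the sphere contains at most the fraction $\frac12(\sqrt3/2)^d$ of the volume. This route therefore stops at an exponentially small multiple of $f\tau^d\sigma_d$.

The closest statistical result is that of Aamari and Knop (2024). They identify $f\tau^d$ as the critical tolerance for manifold estimation from adversarial statistical queries, up to constants depending on $d$. On the geometric side, a closed manifold of reach one has volume at least $\sigma_d$, with equality only for the sphere (Iwen, Schmidt and Tavakoli, 2022).

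We prove the following, in every codimension.

1. The breakdown point of $\beta_0$ is exactly $f\tau^d\sigma_d/(1+f\tau^d\sigma_d)$ for every $d\geq2$. This is also the exact breakdown point of $(\beta_0,\dots,\beta_K)$ for $K\le cd/\log d$.
2. The breakdown point of $\beta_k$ satisfies $\lambda/(1-\lambda)\asymp f\tau^d\sigma_{d-k}$, with constants depending only on $k$. Since $\sigma_{d-k}/\sigma_d\sim(d/2\pi)^{k/2}$, each further degree gains a factor of order $\sqrt d$.
3. One trimming rule, with a data driven trimming proportion, attains all these levels at once.

These statements follow from a stability theorem for homology under changes of small *volume*, rather than small Hausdorff distance (Theorem 2).

### 1.2 Challenges

At the levels in item 2, the outliers can form entire spheres arbitrarily far from the signal. Two manifolds compatible with the data can then be arbitrarily far apart, so the stability theorem for persistence diagrams does not help. One has to compare two manifolds of unrestricted volume and topology, knowing only that they share most of their points.

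The constants must also be free of the dimension. A covering argument at a fixed scale loses a factor $C^d$, whereas the thresholds for successive degrees differ only by $\sqrt d$.

### 1.3 Organization

Section 2 collects the background, and Section 3 describes the trimming rule. Section 4 states the results and sketches the proofs. Section 5 contains concluding remarks. Complete proofs are in the Appendix.

## 2 Background

### 2.1 Metric and Geometric Framework

We write $\operatorname{vol}$ for the $d$-dimensional Hausdorff measure, $d_H$ for the Hausdorff distance, and $E^r=\{p:\operatorname{dist}(p,E)\le r\}$. Let $\mathscr M_\tau$ be the class of non-empty compact smooth $d$-dimensional submanifolds of $\mathbb R^D$, without boundary, of reach at least $\tau$. The last condition means that each point at distance less than $\tau$ from the manifold has a unique nearest point on it. The manifolds need not be connected. Throughout, $2\le d<D$.

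For $M\in\mathscr M_1$, let $U=\{p:\operatorname{dist}(p,M)<1\}$, let $\operatorname{pr}:U\to M$ be the nearest point map, and let $P_x$ be the orthogonal projection onto $T_xM$. Primes denote the same objects for a second manifold $M'$. We use the following standard facts (Federer, 1959; Niyogi et al., 2008; Chavel, 2006).

**(G1)** The sets $U$ and $M^r$, $r<1$, deformation retract onto $M$. Distinct components are at distance at least $2$. For $x,y\in M$,
$$|(I-P_x)(y-x)|\le |y-x|^2/2 .$$
The second fundamental form has norm at most $1$, so geodesics have curvature at most $1$ in $\mathbb R^D$. At a point $p$ at distance $r<1$ from $M$, the differential of $\operatorname{pr}$ is $(I-S)^{-1}P_{\operatorname{pr}(p)}$, where $S$ is a symmetric operator on the tangent space with $\|S\|\le r$.

**(G2)** By the Gauss equation, the sectional curvatures lie in $[-2,1]$. By the theorems of Fenchel and Klingenberg, the injectivity radius is at least $\pi$. The geodesic flow preserves the Liouville measure on the unit tangent bundle.

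**(G3)** On the unit sphere of $T_xM\oplus\mathbb R$ with the south pole removed, define
$$\Phi_x(\theta\sin t,\cos t)=\exp_x(t\theta),\qquad |\theta|=1,\quad 0\le t<\pi .$$
This is a diffeomorphism onto the open geodesic ball of radius $\pi$. By Rauch's theorem, the singular values of its differential are at least $1$, and on the upper hemisphere they are at most $4$. In particular, a geodesic ball has at least the volume of the spherical cap of the same radius, and each component has volume at least $\sigma_d$.

### 2.2 Persistent Homology

Homology has coefficients in $\mathbb Z_2$, and $\beta_k=\dim H_k$. The Vietoris–Rips complex $\mathbb{VR}_r(\mathbb X)$ of a finite set $\mathbb X\subset\mathbb R^D$ consists of its subsets of diameter at most $2r$. By Jung's theorem, it lies between the Čech complexes of radii $r$ and $\sqrt2r$. The Čech complex of radius $r$ has the homology of $\mathbb X^r$, compatibly with inclusions (Chazal and Oudot, 2008).

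### 2.3 Definitions and Tools

**Content and width.** The Hausdorff content $\mathrm{HC}_i(\mathcal F)$ of a compact metric space is the infimum of $\sum r_l^i$ over covers by balls of radii $r_l$. The Urysohn width $\mathrm{UW}_{i-1}(\mathcal F)$ is the infimum of those $w$ for which $\mathcal F$ has a continuous map to an $(i-1)$-dimensional simplicial complex with all fibres of diameter at most $w$. Liokumovich, Lishak, Nabutovsky and Rotman (2022, Theorem 1.5 of the arXiv version) proved that
$$\mathrm{UW}_{i-1}(\mathcal F)\le C_i\,\mathrm{HC}_i(\mathcal F)^{1/i},\tag{2.1}$$
where $C_i$ depends only on $i$.

**Concentration.** If $g\sim N(0,I/d)$ in any dimension and $h$ is $L$-Lipschitz, then
$$\Pr\big(h(g)-\mathbb Eh(g)\ge s\big)\le e^{-ds^2/(2L^2)}.\tag{2.2}$$
The same holds for the uniform distribution on $S^d$, with $d-1$ in place of $d$ (Ledoux, 2001).

**Local lemma.** Suppose that each of finitely many events has probability at most $1/(em)$ and is mutually independent of all but at most $m-1$ of the others. Then, with positive probability, none of them occurs (Alon and Spencer, 2016).

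## 3 Methodology

### 3.1 Sampling Model and Breakdown Point

We observe an i.i.d. sample $\mathbb X_n$ of size $n$ from Huber's (1964) model
$$(1-\lambda)\mathbb P_{\rm signal}+\lambda\,\mathbb P_{\rm outlier}.$$
The signal is supported on some $M\in\mathscr M_\tau$ and has density at least $f$ there. The parameters $d$, $\tau$ and $f$ are known, and $\lambda\in[0,1)$ is not.

The **breakdown point** $\lambda_k^*$ is the supremum of those $\lambda$ for which some sequence of estimators equals $\beta_k(M)$ with probability tending to one, uniformly over the model.

### 3.2 Data Driven Choice of the Trimming Proportion

Put $\varepsilon_n=n^{-1/(d+3)}$. A subsample $\mathbb X$ of size $(1-\alpha)n$ is *admissible* if there is a *witness* $N\in\mathscr M_\tau$ with $\operatorname{vol}(N)\le 1/f$ such that

- **(T1)** $\mathbb X\subset N^{\varepsilon_n\tau}$;
- **(T2)** $n^{-1}\#(\mathbb X\cap B^{\varepsilon_n\tau})\ge(1-\alpha)f\operatorname{vol}(B)-\varepsilon_n$ for every Borel set $B\subset N$.

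Thus the retained points must lie near a manifold and fill it at the required density. The empty subsample is admissible.

The **minimally trimmed sample** $\widehat{\mathbb X}$ is a largest admissible subsample. We denote its trimming proportion by $\hat\alpha$ and a witness by $\widehat M$. Ties may be broken in any way, since the bounds below concern an event on which every choice succeeds.

### 3.3 Trimming-Based Estimator of the Betti Numbers

Define
$$\hat\beta_k=\operatorname{rank}\Big(H_k\big(\mathbb{VR}_{\tau/8}(\widehat{\mathbb X})\big)\to H_k\big(\mathbb{VR}_{\tau/2}(\widehat{\mathbb X})\big)\Big).$$
This is the number of points in the trimmed persistence diagram that are born by $\tau/8$ and die after $\tau/2$.

## 4 Large Sample Properties

### 4.1 Assumptions

**(A1) Regularity of the support.** The support $M$ of $\mathbb P_{\rm signal}$ belongs to $\mathscr M_\tau$.

**(A2) Lower bound on the density.** $\mathbb P_{\rm signal}(B)\ge f\operatorname{vol}(B)$ for every Borel set $B\subset M$.

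**Remark 1.** There is no upper bound on the density, and there is no assumption on $\mathbb P_{\rm outlier}$. By scaling, $f$ and $\tau$ matter only through $\kappa=f\tau^d$.

### 4.2 Main Results

**Theorem 1.** *There are an absolute constant $c_*>0$ and, for each $k\ge1$, a constant $c_k>0$ depending only on $k$, such that the following holds under (A1) and (A2). Put $K=\lfloor c_*d/\log d\rfloor$ and $C_k^*=3^k\sigma_k$.*

*(a) If $\lambda/(1-\lambda)<\kappa\sigma_d$, then for $n\ge n_0(d,\kappa,\lambda)$,*
$$\Pr\big(\hat\beta_k=\beta_k(M)\text{ for all }0\le k\le K\big)\ge1-\exp\big(-n^{(d+1)/(d+3)}\big).$$
*If $\lambda/(1-\lambda)\ge\kappa\sigma_d$ and $2\kappa\sigma_d\le1$, then for every $n$, every estimator of $\beta_0(M)$ errs with probability at least $1/2$ at some distribution in the model.*

*(b) Let $1\le k<d$. If $\lambda/(1-\lambda)<c_k\kappa\sigma_{d-k}$, then for $n\ge n_0(d,\kappa,\lambda)$,*
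$$\Pr\big(\hat\beta_k=\beta_k(M)\big)\ge1-\exp\big(-n^{(d+1)/(d+3)}\big).$$
*If $\lambda/(1-\lambda)\ge C^*_k\kappa\sigma_{d-k}$ and $\kappa(\sigma_d+C^*_k\sigma_{d-k})\le1$, then for every $n$, every estimator of $\beta_k(M)$ errs with probability at least $1/2$ at some distribution in the model.*

The geometric content is in the next theorem. For $\varepsilon\ge0$, put
$$v_\varepsilon(M,M')=\max\big\{\operatorname{vol}(M\setminus M'^{\,\varepsilon}),\ \operatorname{vol}(M'\setminus M^{\varepsilon})\big\}.$$

**Theorem 2.** *Let $K$ and $c_k$ be as above. Given $d\ge2$ and $v,\bar v\in(0,\infty)$, there is $\varepsilon=\varepsilon(d,v,\bar v)>0$ with the following property. Suppose that $M,M'\in\mathscr M_1$ have volume at most $\bar v$ and that $v_\varepsilon(M,M')\le v$.*

*(a) If $v<\sigma_d$, then $H_k(M)\cong H_k(M')$ for all $0\le k\le K$.*

*(b) If $1\le k<d$ and $v\le c_k\sigma_{d-k}$, then $H_k(M)\cong H_k(M')$.*

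Since $v_\varepsilon\le v_0$, both conclusions hold for any two manifolds in $\mathscr M_1$ whose set differences have volume at most $v$.

**Sketch of the proof.** Deleting exactly the outliers is admissible, so $\hat\alpha\le\lambda+o(1)$. Each of $M$ and $\widehat M$ must treat the remaining part of the other as outliers. Their differences therefore have volume at most $\lambda/\{(1-\lambda)f\}+o(1)$, which reduces Theorem 1 to Theorem 2.

In degree zero, suppose that one component of $M$ shares points with two components of $M'$. Tangency forces an unshared band of width $1+\pi/2$ between the shared parts. We pull back the level sets of this band by $\Phi_x$, choosing $x$ separately for each level, and apply the isoperimetric inequality on the sphere. This gives the exact constant $\sigma_d$.

In higher degrees, we move each $x\in M$ to a random point $Y_x$ at distance about $\pi/2$, and regard $Y_x$ as an element of $L^2$. Consider those $Y_x$ that typically land far from the shared part. Each uses unshared volume of order at least $\sigma_d$, and two of them at distance much larger than $d^{-1/2}$ use nearly disjoint volume. Their $k$-dimensional content is therefore $O(v/(\sigma_dd^{k/2}))$. By (2.1), they are close to a $(k-1)$-dimensional complex, which cannot carry a $k$-cycle. The local lemma turns the random displacement into a continuous one. As a result, $k$-cycles, and the homologies between them, can be moved into the tubular neighbourhoods of both manifolds. $\square$

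**Corollary 1.1.** *If $2\kappa\sigma_d\le1$, then*
$$\lambda_0^*=\lambda_d^*=\frac{f\tau^d\sigma_d}{1+f\tau^d\sigma_d},$$
*and this is also the breakdown point of $(\beta_0,\dots,\beta_K)$. If $1\le k<d$ and $\kappa(\sigma_d+C^*_k\sigma_{d-k})\le1$, then*
$$c_k\,f\tau^d\sigma_{d-k}\le\frac{\lambda_k^*}{1-\lambda_k^*}\le C^*_k\,f\tau^d\sigma_{d-k}.$$

This follows from Theorem 1 and the identity $\beta_d=\beta_0$.

**Remark 2.** The conditions on $\kappa$ ensure that there is something to estimate. For example, if $2\kappa\sigma_d>1$, every manifold in the model is connected. For surfaces, the corollary says that the number of voids $\beta_2$ breaks down exactly at $\lambda/(1-\lambda)=4\pi f\tau^2$.

**Remark 3.** The level $\lambda_0^*$ is also the classical breakdown point of the persistence diagram. Below it, (A.1) and (G3) give $d_H(\widehat{\mathbb X},M)\le4\tau$ with high probability. By stability (Chazal, de Silva and Oudot, 2014), the bottleneck error is then at most $4\tau$ in every degree. At or above it, the second sphere in the lower bound can be placed arbitrarily far away, so the error in degree zero is unbounded.

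## 5 Concluding Remarks

Minimal trimming attains the exact breakdown point for the Betti numbers of low degree taken together, and the correct order for each one separately. Neither the thresholds nor the sample size depend on the ambient dimension.

Some questions remain. The trimming rule is defined by a search over manifolds, and no efficient algorithm is claimed. The constants $c_k$ and $C_k^*$ do not match. We also do not know whether $v<\sigma_d$ preserves homology in all the middle degrees $K<k<d-K$.

## Appendix

Throughout, $\tau=1$, so that $f=\kappa$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $C_i$ may depend on $i$.

### A.1 Proof of Theorem 1, assuming Theorem 2

**Upper bounds.** Let $n\alpha_0$ be the number of outliers. By (G3) and $\operatorname{vol}(M)\le1/\kappa$, we can partition $M$ into $m\le C_d\kappa^{-1}\varepsilon_n^{-d}$ Borel cells of diameter at most $\varepsilon_n$. By Hoeffding's inequality, the following both hold outside an event of probability $(2^m+1)e^{-2n\varepsilon_n^2}$:

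- $\alpha_0\le\lambda+\varepsilon_n$;
- each union $S$ of cells contains at least $n\{(1-\alpha_0)\mathbb P_{\rm signal}(S)-\varepsilon_n\}$ signal points.

For large $n$, this probability is at most $e^{-n\varepsilon_n^2}=\exp(-n^{(d+1)/(d+3)})$. We work on the complementary event.

Taking for $S$ the union of the cells that meet $B$ shows that the signal points form an admissible subsample with witness $M$. Hence $\hat\alpha\le\alpha_0$.

Let $B=M\setminus\widehat M^{3\varepsilon_n}$. By (T1), all observations in $B^{\varepsilon_n}$ are trimmed, so $(1-\alpha_0)\kappa\operatorname{vol}(B)-\varepsilon_n\le\hat\alpha$. Next let $\widehat B=\widehat M\setminus M^{3\varepsilon_n}$. All observations in $\widehat B^{\varepsilon_n}$ are outliers, so (T2) gives $(1-\hat\alpha)\kappa\operatorname{vol}(\widehat B)-\varepsilon_n\le\alpha_0$. Therefore
$$\kappa\,v_{3\varepsilon_n}(M,\widehat M)\le\frac{\lambda+2\varepsilon_n}{1-\lambda-\varepsilon_n}.\tag{A.1}$$
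Fix $v$ strictly between $\lambda/\{\kappa(1-\lambda)\}$ and the relevant threshold, $\sigma_d$ or $c_k\sigma_{d-k}$. For large $n$, Theorem 2 with $\bar v=1/\kappa$ gives $\beta_k(\widehat M)=\beta_k(M)$ in the stated degrees.

By (T1), (T2) and (G3), $d_H(\widehat{\mathbb X},\widehat M)\le1/8$ for large $n$. Thus
$$\widehat M\subset\widehat{\mathbb X}^{1/8},\qquad \widehat{\mathbb X}^{\sqrt2/8}\subset\widehat M^{3/8}\subset\widehat{\mathbb X}^{1/2},\qquad\widehat{\mathbb X}^{\sqrt2/2}\subset\widehat M^{0.9}.$$
By Section 2.2, the map defining $\hat\beta_k$ factors through $H_k(\widehat M^{3/8})\cong H_k(\widehat M)$. Also, the isomorphism $H_k(\widehat M)\to H_k(\widehat M^{0.9})$ factors through that map. Hence $\hat\beta_k=\beta_k(\widehat M)$.

**Lower bounds.** For $k=0$, let $N$ be a unit $d$-sphere. For $1\le k<d$, let $N\subset\mathbb R^{d+1}$ be the set of points at distance $1$ from a round $k$-sphere of radius $2$. It has reach at least $1$, is diffeomorphic to $S^k\times S^{d-k}$, and has volume at most $3^k\sigma_k\sigma_{d-k}$.

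Let $M_0$ be a unit $d$-sphere at distance at least $2$ from $N$. Let $\mu_0$ and $\mu$ be uniform on $M_0$ and $N$, and put $p=\kappa\operatorname{vol}(N)$. The signals $\mu_0$ and $\mu_1=(1-p)\mu_0+p\mu$ satisfy (A1) and (A2), since $\kappa\sigma_d+p\le1$. Their supports have different $\beta_k$.

If $(1-\lambda)p\le\lambda$, the distribution $(1-\lambda)\mu_1+\lambda\mu_0$ dominates $(1-\lambda)\mu_0$. It is then a $\lambda$-contamination of both signals, so every estimator errs with probability at least $1/2$ for one of them. $\square$

### A.2 The shared part of two manifolds

**Lemma 1.** *Given $d$, $\bar v$ and $\delta\in(0,1/200]$, there is $\varepsilon>0$ with the following property. If $M,M'\in\mathscr M_1$ have volume at most $\bar v$, there is a compact set $G\subset M$ such that*

1. *$\operatorname{vol}(M\setminus G)\le v_\varepsilon(M,M')+\delta$;*
2. *$|y-\operatorname{pr}'y|\le\delta$ and $\|P_y-P'_{\operatorname{pr}'y}\|\le\delta$ for all $y\in G$;*
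3. *$\operatorname{vol}(\operatorname{pr}'E)\ge(1-\delta)\operatorname{vol}(E)$ for all Borel $E\subset G$.*

*By symmetry, there is an analogous set $G'\subset M'$.*

*Proof.* Put $\delta'=\delta/(2d)$ and take $\sqrt\varepsilon<\delta'/16$. Let $G$ consist of those $y\in M\cap M'^{\,\varepsilon}$ with $\|P_y-P'_{\operatorname{pr}'y}\|\le\delta'$, and let $R=(M\cap M'^{\,\varepsilon})\setminus G$. Property 2 is clear.

For $y\in R$, put $y'=\operatorname{pr}'y$ and $Q'=I-P'_{y'}$. The two tangent spaces have equal dimension, so $\|Q'P_y\|>\delta'$. Hence a proportion at least $p_d>0$ of the unit vectors $\theta\in T_yM$ satisfy $|Q'\theta|\ge\delta'/2$. Let $\widetilde R$ be the set of such pairs $(y,\theta)$.

Suppose that $(y,\theta)\in\widetilde R$ and that $\exp_y(t\theta)$ is within $\varepsilon$ of some $z\in M'$. By (G1),
$$\delta't/2-t^2/2-2\varepsilon\le|Q'(z-y')|\le(t+2\varepsilon)^2/2 .$$
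This is impossible for $\sqrt\varepsilon\le t\le\delta'/4$. So the images of $\widetilde R$ under the geodesic flow, at the multiples of $\sqrt\varepsilon$ in $[0,\delta'/4]$, are disjoint. By (G2), $\operatorname{vol}(R)\le4\sqrt\varepsilon\,\bar v/(p_d\delta')$, which gives property 1 for small $\varepsilon$.

If $y_1,y_2\in G$ have the same projection, then $e=y_2-y_1$ is normal to $M'$ at that point and $|e|\le2\varepsilon$. Hence $|P_{y_1}e|\le\delta'|e|$ and $|(I-P_{y_1})e|\le\varepsilon|e|$, so $e=0$. Thus $\operatorname{pr}'$ is injective on $G$. By (G1), its Jacobian there is at least $\{(1-\delta')/(1+\varepsilon)\}^d\ge1-\delta$. This gives property 3. $\square$

### A.3 Proof of Theorem 2 in degree zero

Put $\ell=1+\pi/2$.

**Lemma 2.** *Let $y\in M$, and let $y'$ lie in a component $N'$ of $M'$. Suppose that $|y-y'|\le\delta$ and $\|P_y-P'_{y'}\|\le\delta$, where $\delta\le1/200$. Then every point of $M$ within geodesic distance $\ell/2$ of $y$ is at distance less than $1$ from $N'$.*

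*Proof.* First let $\gamma$ and $\tilde\gamma$ be unit speed curves of curvature at most $1$, with the same initial point and the same initial direction $\theta$. We claim that
$$|\gamma(\pi/3)-\tilde\gamma(\pi/6)|\le\sqrt3-1 .$$
Let $e$ be a unit vector at angle $\psi$ to $\theta$. Then $\langle\dot\gamma(t),e\rangle\le\cos((\psi-t)_+)$ and $\langle\dot{\tilde\gamma}(t),e\rangle\ge\cos(\min\{\psi+t,\pi\})$. Integrating gives the following upper bounds for $\langle\gamma(\pi/3)-\tilde\gamma(\pi/6),e\rangle$.

- For $\pi/3\le\psi\le5\pi/6$, the bound is $2\sin\psi-\sin(\psi-\pi/3)-\sin(\psi+\pi/6)=(\sqrt3-1)\sin(\psi+\pi/6)$.
- For $\psi\le\pi/3$, it is $2\sin\psi+\pi/3-\psi-\sin(\psi+\pi/6)$. Its derivative is concave and is non-negative at both endpoints. So it is at most its value $\sqrt3-1$ at $\pi/3$.
- For $\psi\ge5\pi/6$, the bound $\pi/6$ holds.

This proves the claim.

Now let $\gamma$ be a geodesic of $M$ from $y$, with direction $\theta$. Let $\tilde\gamma$ be the geodesic of $M'$ from $y'$ in the direction of $P'_{y'}\theta$. A rigid motion that moves $\tilde\gamma(\pi/6)$ by at most $3\delta$ makes the initial data agree. Hence $\operatorname{dist}(\gamma(\pi/3),N')\le\sqrt3-1+3\delta<0.75$. For $0.9\le s\le\ell/2$ we have $|s-\pi/3|<0.24$. For $s\le0.9$ we have $|\gamma(s)-y'|<1$. The lemma follows. $\square$

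**Lemma 3.** *Let $N\in\mathscr M_1$ be connected. Let $S_1,S_2\subset N$ be non-empty closed sets at geodesic distance at least $\ell$, with $\operatorname{vol}(S_1\cup S_2)\ge\operatorname{vol}(N)/2$. Then $\operatorname{vol}(N\setminus(S_1\cup S_2))\ge\sigma_d$.*

*Proof.* Put $h(t)=\sin^{d-1}t$, $T(\phi)=\int_\phi^{\pi/2}h$ and $T_0=T(0)$. Then $T_0\le1$ and $\sigma_d=2T_0\sigma_{d-1}$. A spherical cap of radius $\phi$ has probability $m(\phi)=(2T_0)^{-1}\int_0^\phi h$.

Let $\nu_x$ be the image under $\Phi_x$ of the uniform probability measure on the sphere. Its density is at most $1/\sigma_d$. Approximating $\mathbf 1_E$ in $L^1$ by continuous functions shows that $x\mapsto\nu_x(E)$ is continuous for each Borel set $E$. By (G2), $\int_N\nu_x(E)\,dx=\operatorname{vol}(E)$.

It follows that $\max_x\nu_x(S_1)+\max_x\nu_x(S_2)\ge1/2$. After relabelling, we can choose $0\le\phi_1\le\phi_2\le\pi/2$ with
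$$m(\phi_1)+m(\phi_2)=1/2,\qquad m(\phi_i)\le\max_x\nu_x(S_i).$$

For $0<r<\ell$, let $E_r$ and $\Sigma_r$ be the sets of points at geodesic distance at most $r$ and exactly $r$ from $S_1$. Put $\phi(r)=\min\{\max(r,\phi_1),\phi_2\}$. The maximum of $\nu_x(E_r)$ over $x$ is at least $m(\phi(r))$. Since $E_r$ misses $S_2$, the minimum is at most $1-m(\phi(r))$. As $N$ is connected, some $x$ satisfies
$$m(\phi(r))\le\nu_x(E_r)\le1-m(\phi(r)).$$

By the isoperimetric inequality on the sphere, the boundary of $\Phi_x^{-1}(E_r)$ has $(d-1)$-dimensional measure at least $\sigma_{d-1}h(\phi(r))$. Apart from the south pole, this boundary lies in $\Phi_x^{-1}(\Sigma_r)$. By (G3), $\Sigma_r$ has at least the same measure. The coarea formula now gives $\operatorname{vol}(N\setminus(S_1\cup S_2))\ge\sigma_{d-1}\mathcal I$, where
$$\mathcal I=\int_0^\ell h(\phi(r))\,dr=\phi_1h(\phi_1)+(T_0-2a)+(\ell-\phi_2)h(\phi_2),\qquad a=\int_0^{\phi_1}h=T(\phi_2).$$

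It remains to show that $\mathcal I\ge2T_0$. Put $b=a/T_0\le1/2$. We use three bounds.

- $\ell-\phi_2\ge1+a$, because $h\le1$.
- $\phi_1h(\phi_1)\ge1.8a$. For $d=2$ we have $\phi_1\le\pi/3$, and $\phi_1h(\phi_1)/a=\phi_1\cot(\phi_1/2)\ge\pi/\sqrt3$ when $\phi_1>0$. For $d\ge3$ we have $a\le\sin^{d-3}\phi_1\int_0^{\phi_1}\sin^2t\,dt\le\phi_1h(\phi_1)/2$.
- $h(\phi_2)\ge1-b^2$. The function $h-1+(T/T_0)^2$ vanishes at $0$ and $\pi/2$, and its derivative is $h\cdot\{(d-1)\cot\phi-2T/T_0^2\}$. The factor in braces is convex, is positive near $0$, and vanishes at $\pi/2$. So the function increases and then decreases, and is non-negative.

Together they give
$$\mathcal I-2T_0\ge1-b^2-T_0+bT_0(0.8-b^2).$$
For fixed $b$, the right side is affine in $T_0\in[0,1]$. It equals $1-b^2>0$ at $T_0=0$ and $b(0.8-b-b^2)\ge0$ at $T_0=1$. $\square$

**Conclusion in degree zero.** Choose $\delta\le1/200$ so that $w=v+\delta<(1-\delta)\sigma_d$, and apply Lemma 1. For components $N$ of $M$ and $N'$ of $M'$, put
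$$S_N=N\cap(G\cup\operatorname{pr}G'),\qquad S_{N'}=N'\cap(G'\cup\operatorname{pr}'G).$$
Join $N$ to $N'$ if some point of $S_N$ is within $\delta$ of $N'$. This relation is symmetric and defines a bipartite graph.

Suppose that $N$ has degree at least two. Split $S_N$ into the part near one neighbour and the rest. These parts are at geodesic distance at least $\ell$. Otherwise, by Lemma 2, a geodesic midpoint would be at distance less than $1$ from two components of $M'$, contradicting (G1).

Since $\operatorname{vol}(N\setminus S_N)\le w<\sigma_d$, Lemma 3 forces $\operatorname{vol}(S_N)<\operatorname{vol}(N)/2$. Hence $\operatorname{vol}(S_N)<w$. The same holds for every component of $M'$ of degree at least two.

Suppose that a connected piece of the graph contains $a$ components of $M$ and $b>a$ components of $M'$. For $N$ in this piece, let $G'_N=\{y'\in G':\operatorname{pr}y'\in N\}$. If $N$ has degree at least two, then $\operatorname{vol}(G'_N)\le w/(1-\delta)$ by Lemma 1. Otherwise its only neighbour $N'$ has degree at least two, and $G'_N\subset S_{N'}$ gives the same bound.

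The sets $G'_N$ cover the $b$ components of $M'$ up to volume $w$. Therefore
$$b\sigma_d\le w+aw/(1-\delta)<(a+1)\sigma_d,$$
a contradiction. By symmetry, $a=b$ in every piece, so $\beta_0(M)=\beta_0(M')$. $\square$

### A.4 A random displacement

Fix $M\in\mathscr M_1$. Let $g=(g_1,g_0)\in\mathbb R^D\times\mathbb R$ have distribution $N(0,I/d)$, and let $\|\cdot\|_2$ be the $L^2$ norm for functions of $g$. On the closed upper half-space, define
$$V(r\theta\sin t,\ r\cos t)=\min(1,2r)\,t\,\theta,\qquad r\ge0,\quad|\theta|=1,\quad0\le t\le\pi/2 .$$
This map is $C$-Lipschitz and $|V|\le\pi/2$. For $x\in M$ and $s\in[0,1]$, put
$$Y_x^s(g)=\exp_x\big(sV(P_xg_1,|g_0|)\big),\qquad Y_x=Y_x^1 .$$

There is an absolute constant $L\ge1$ such that
$$Y_x^s\text{ is $L$-Lipschitz in }g,\qquad\|Y_x-Y_y\|_2\le L|x-y|.\tag{A.2}$$
Indeed, by (G2), Jacobi fields along $s\mapsto\exp_x(sV)$ satisfy $|J(s)|\le C(|J(0)|+|J'(0)|)$. This gives the first assertion. Along a unit speed curve of base points, (G1) gives $\mathbb E|\dot Pg_1|^2=\|\dot P\|_{\rm HS}^2/d\le2$. So the second assertion holds with geodesic distance in place of $|x-y|$. If $|x-y|\le1$, projecting the segment onto $M$ shows that the geodesic distance is at most $2|x-y|$. If $|x-y|>1$, use $|Y_x-Y_y|\le|x-y|+\pi$.

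The direction of the displacement is uniform and independent of its length, and the law of the length does not depend on $x$. So (G2) gives
$$\int_M\Pr(Y_x\in E)\,dx=\operatorname{vol}(E).\tag{A.3}$$

For a compact set $\Gamma\subset\mathbb R^D$, possibly empty, put
$$\rho=\min\{1,\operatorname{dist}(\cdot,\Gamma)\},\qquad u(x)=\mathbb E\rho(Y_x).$$
By (A.2), $u$ is $L$-Lipschitz. By (2.2),
$$\Pr(Y_x\in\Gamma)\le\exp\{-d\,u(x)^2/(2L^2)\}.\tag{A.4}$$

The next lemma is the source of the factor $d^{k/2}$.

**Lemma 4.** *Let $\eta>0$, and let $d$ be large enough in terms of $\eta$. For every $i\ge1$, the compact set $\mathcal F=\{Y_x:u(x)\ge2\eta\}\subset L^2$ satisfies*
$$\mathrm{HC}_i(\mathcal F)\le C_i\,\frac{\operatorname{vol}(M\setminus\Gamma)}{\sigma_d\,d^{i/2}}.$$

*Proof.* **Step 1: comparison with a Gaussian vector.** Let $(w,w_0)$ be the normalization of $(P_xg_1,|g_0|)$. It is uniform on the upper hemisphere. Put $\bar Y_x=\Phi_x(w,w_0)$ and $z_x=\mathbb E\bar Y_x$. Then $\bar Y_x=Y_x$ outside an event of probability $Ce^{-cd}$, and $\|w-P_xg_1\|_2^2\le C/d$.

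Let $J_x\in[1,4^d]$ be the Jacobian of $\Phi_x$ at $(w,w_0)$, and put $e_x=\mathbb E\log J_x$. Apply the Poincaré inequality on $S^d$ to the even extension of $\Phi_x$. Since the singular values $s\in[1,4]$ satisfy $s^2\le1+11\log s$, we obtain
$$\|\bar Y_x-z_x\|_2^2\le d^{-1}\mathbb E\|D\Phi_x\|_{\rm HS}^2\le1+11e_x/d .$$

Geodesics have curvature at most $1$, so $\langle\exp_x(t\theta)-x,\theta\rangle\ge\sin t$. As $\mathbb Ew=0$, this gives $\mathbb E\langle\bar Y_x-z_x,w\rangle\ge\mathbb E|w|^2=d/(d+1)$. Expanding the square yields $\|\bar Y_x-z_x-w\|_2^2\le(11e_x+1)/d$. Consequently, both $Y_x$ and $\bar Y_x$ are within
$$r_x=C\sqrt{(e_x+1)/d}$$
of $z_x+P_xg_1$ in $L^2$.

**Step 2: overlap of two displacements.** Let $\Delta$ be the supremum of $|\mathbb Eh(\bar Y_x)-\mathbb Eh(\bar Y_y)|$ over $1$-Lipschitz functions $h$. Linear functions give $|z_x-z_y|\le\Delta$.

Next take $h(p)=|(I-P_x)(p-z_x)|$. It vanishes at $z_x+P_xg_1$. By convexity and the symmetry of $g_1$, its mean at $z_y+P_yg_1$ is at least
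$$\mathbb E|(I-P_x)P_yg_1|\ge c\|P_x-P_y\|_{\rm HS}/\sqrt d .$$
So $\|P_x-P_y\|_{\rm HS}/\sqrt d\le C(\Delta+r_x+r_y)$. With Step 1, this gives
$$d\,\|Y_x-Y_y\|_2^2\le C(d\Delta^2+e_x+e_y+1).\tag{A.5}$$

Let $p_x$ be the density of $\bar Y_x$ on $M$, so that $p_x(\bar Y_x)=2/(\sigma_dJ_x)$. For a $1$-Lipschitz function $h$, split $M$ at the midpoint of the two means of $h$. The Cauchy–Schwarz inequality on each part, and concentration on the sphere, give
$$\int_M\sqrt{p_xp_y}\le2e^{-cd\Delta^2}.\tag{A.6}$$

Now let $A=M\setminus\Gamma$ and $u(x)\ge2\eta$. By (A.4), $\Pr(\bar Y_x\notin A)\le1/d$ for large $d$. Since $0\le\log J_x\le d\log4$, the conditional mean of $\log J_x$ given $\bar Y_x\in A$ is at least $e_x-\log4$. By Jensen's inequality,
$$\int_A\sqrt{p_x}=\sqrt{\sigma_d/2}\ \mathbb E\big[J_x^{1/2}\mathbf 1\{\bar Y_x\in A\}\big]\ge c\sqrt{\sigma_d}\,e^{e_x/2}.$$
Let $q_x$ be the probability density on $A$ proportional to $\sqrt{p_x}$. By the last bound, (A.5) and (A.6), there is an absolute constant $c'>0$ such that
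$$\int_Aq_xq_y\le\frac C{\sigma_d}\,\mathcal K(Y_x,Y_y),\qquad\mathcal K(Y,Z)=e^{-c'd\|Y-Z\|_2^2},\tag{A.7}$$
whenever $u(x),u(y)\ge2\eta$.

**Step 3: covering.** We use a discrete form of Frostman's energy argument. Choose $Z_1,Z_2,\dots\in\mathcal F$ successively, subject to $\sum_{l<m}\mathcal K(Z_m,Z_l)\le1$, for as long as possible. After $m$ steps, $\sum_{l,l'\le m}\mathcal K(Z_l,Z_{l'})\le3m$. Write $Z_l=Y_{x_l}$. By Cauchy–Schwarz and (A.7),
$$m^2=\Big(\int_A\sum_lq_{x_l}\Big)^2\le\operatorname{vol}(A)\,\frac{3Cm}{\sigma_d}.$$
So the process stops at some $m\le C\operatorname{vol}(A)/\sigma_d$.

For $Y\in\mathcal F$ and an integer $t\ge1$, let $m(Y,t)$ count the indices $l$ with $\|Y-Z_l\|_2\le t/\sqrt d$. Since the process has stopped,
$$1<\sum_l\mathcal K(Y,Z_l)\le\sum_{t\ge1}m(Y,t)\,e^{-c'(t-1)^2}.$$
Hence $t^i\le C_i\,m(Y,t)$ for some $t=t(Y)$.

By Vitali's covering lemma, there is a disjoint subfamily of the closed balls with centres $Y$ and radii $t(Y)/\sqrt d$ whose fivefold enlargements cover $\mathcal F$. Over this subfamily, the numbers $m(Y,t(Y))$ sum to at most $m$. Thus $\mathrm{HC}_i(\mathcal F)\le5^iC_i\,m\,d^{-i/2}$. $\square$

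The next lemma chooses a typical value of $g$ continuously.

**Lemma 5.** *Let $X\subset\mathbb R^q$ be compact. Let $h_1,h_2:X\times\mathbb R^{D+1}\to\mathbb R$ be bounded, continuous and $L$-Lipschitz in the second variable. If $d\ge C(L/\eta)^2q\log(2q)$, there is a continuous map $\mathbf g:X\to\mathbb R^{D+1}$ such that*
$$h_a(\xi,\mathbf g(\xi))\le\mathbb Eh_a(\xi,g)+\eta\qquad\text{for all }\xi\in X\text{ and }a=1,2 .$$

*Proof.* Subtract the means, so that $\mathbb Eh_a(\xi,g)=0$. Choose $R$ so that $2^q$ independent copies of $g$ have joint norm greater than $R$ with probability at most $3^{-q}/10$. Take a cubical grid so fine that, for $|g|\le R$, each $h_a(\cdot,g)$ varies by at most $\eta/2$ on the part of $X$ in any cube.

Attach an independent copy $g_o$ of $g$ to each vertex $o$ of the grid. In the local coordinates $s\in[0,1]^q$ of a cube, put
$$\mathbf g(s)=\sum_{o\in\{0,1\}^q}t_o(s)g_o,\qquad t_o(s)=\prod_{l=1}^q\cos\Big(\frac\pi2(s_l-o_l)\Big).$$
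These definitions agree on common faces. The vector $t(s)$ has norm one, so $\mathbf g(s)$ has the law of $g$. The angle $\omega$ between $t(s)$ and $t(s')$ is at most $\frac\pi2\min(1,|s-s'|)$.

Let $h$ be centred and $L$-Lipschitz. We use the rotation argument of Maurey and Pisier (Pisier, 1986). Along the great circle from $t(s)$ to $t(s')$, the Gaussian vector is independent of its derivative. So Jensen's inequality, applied after smoothing $h$, gives
$$\mathbb E\exp\{\mu[h(\mathbf g(s))-h(\mathbf g(s'))]\}\le\exp\{\mu^2L^2\omega^2/(2d)\}\qquad(\mu\in\mathbb R).$$
In the metric $\omega$, the cube has diameter at most $\pi/2$ and covering numbers at most $(C\sqrt q/r)^q$. Dudley's entropy bound gives
$$\mathbb E\sup_sh(\mathbf g(s))\le CL\sqrt{q\log(2q)/d}\le\eta/4 .$$
The supremum is an $L$-Lipschitz function of $(g_o)$. By (2.2), it exceeds $\eta/2$ with probability at most $3^{-q}/10$.

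In each cube that meets $X$, fix a point $\xi_0\in X$. Call the cube bad if its vertex vectors have joint norm greater than $R$, or if $\sup_sh_a(\xi_0,\mathbf g(s))>\eta/2$ for some $a$. This has probability at most $0.3\cdot3^{-q}<3^{-q}/e$. A cube shares vertices with only $3^q-1$ others. By the local lemma, some realization has no bad cube, and that realization has the required property. $\square$

### A.5 Moving cycles towards the shared part

The next proof removes homology by passing to a nerve of lower dimension, as in Gromov's (1983) bound of the filling radius by the width.

**Proposition 6.** *Let $0<\eta\le1/100$. There are $C_\eta<\infty$ and, for each $i\ge1$, a constant $a_{i,\eta}>0$ with the following property. Suppose that*
$$1\le i\le j,\qquad d\ge C_\eta\,j\log(2j),\qquad\operatorname{vol}(M\setminus\Gamma)\le a_{i,\eta}\,d^{i/2}\sigma_d .$$

*(i) Every class in $H_j(U)$ is represented by a cycle in $U\cap\Gamma^{5\eta}$.*

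*(ii) If a $(j-1)$-cycle in $\{x\in M:\rho(x)\le\eta,\ u(x)\le\eta\}$ bounds in $M$, then it bounds in $\Gamma^{0.9}$.*

*Proof.* Represent the cycle in (i), or the bounding chain in (ii), by a continuous map $F:X\to M$. Here $(X,B)$ is a finite simplicial pair of dimension at most $j$. In (i), $B$ is empty. In (ii), $B$ carries the boundary cycle, so that $\rho\circ F\le\eta$ and $u\circ F\le\eta$ on $B$.

Put $r=5\eta$ in (i) and $r=0.9$ in (ii). By the exact sequence of a pair, it suffices to prove that
$$F_*:H_j(X,B)\to H_j(U,U\cap\Gamma^r)\quad\text{is zero.}\tag{A.8}$$

**Step 1: a nerve.** By Lemma 4 and (2.1), a small enough $a_{i,\eta}$ ensures that $\mathrm{UW}_{i-1}(\mathcal F)<\eta/2$. Pull back the open stars of a fine subdivision of the target complex. This gives a finite open cover $\{O_l\}$ of $\mathcal F$ by non-empty sets of diameter at most $\eta$, in which no point lies in more than $i$ sets. Choose $Z_l\in O_l$.

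Subdivide $X$ until $u\circ F$ varies by less than $\eta$ on each simplex. Let $X_1$ be the union of the closed simplices on which $u\circ F\ge3\eta$ somewhere. Let $X_0$ be the union of the other simplices. Then $B\subset X_0$, and $Y_{F(\xi)}\in\mathcal F$ for all $\xi\in X_1$.

Subdivide further, so that for each vertex $o$ of $X_1$, the map $\xi\mapsto Y_{F(\xi)}$ sends the closed star of $o$ in $X_1$ into one set $O_{\psi(o)}$. Each simplex then receives at most $i$ labels. So $\psi$ defines a simplicial map from $X_1$ onto a complex $\mathcal N$ of dimension at most $i-1$.

Let $\iota:\mathcal N\to L^2$ be affine on simplices, with $\iota(l)=Z_l$. Then
$$\|\iota\psi(\xi)-Y_{F(\xi)}\|_2\le\eta\qquad(\xi\in X_1).\tag{A.9}$$

**Step 2: a pair with no homology in degree $j$.** Form $\widehat X$ from $(X\times[0,1])\cup(X_1\times[1,2])$ by identifying $(\xi,2)$ with $\psi(\xi)\in\mathcal N$. Let $\widehat B$ be the image of
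$$(B\times[0,1])\cup(X_0\times\{1\})\cup\big((X_0\cap X_1)\times[1,2]\big).$$
Retract $X\times[0,1]$ onto $X\times\{1\}$, excise $X_0\setminus X_1$, and retract the mapping cylinder onto $\mathcal N$. This shows that
$$H_j(\widehat X,\widehat B)\cong H_j\big(\mathcal N,\psi(X_0\cap X_1)\big)=0,$$
because $\dim\mathcal N<j$.

Embed $X$ in $\mathbb R^{2j+1}$ and $\mathcal N$ in $\mathbb R^{2j-1}$. Send $(\xi,s)$ to $(\xi,0,s)$ for $s\le1$, and to $((2-s)\xi,(s-1)\psi(\xi),s)$ for $s\ge1$. This embeds $\widehat X$ in $\mathbb R^{4j+1}$.

**Step 3: extension of $F$.** For $\zeta=(\xi,s)\in\widehat X$, put
$$W_\zeta=\begin{cases}Y^s_{F(\xi)},&s\le1,\\(2-s)Y_{F(\xi)}+(s-1)\,\iota\psi(\xi),&s\ge1.\end{cases}$$
The map $W_\zeta(g)$ is bounded, jointly continuous and $L$-Lipschitz in $g$. It satisfies three estimates.

- On all of $\widehat X$, $\mathbb E\operatorname{dist}(W_\zeta,M)\le\eta$, by (A.9).
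- On the part of $\widehat B$ with $s\ge1$, $\mathbb E\rho(W_\zeta)\le4\eta$, by (A.9) and the definition of $X_0$.
- On $B\times[0,1]$, $\mathbb E\rho(W_\zeta)\le\eta+\frac\pi2\min(s,1-s)\le\eta+\frac\pi4$. This follows by comparing with the nearer end of the geodesic.

Apply Lemma 5 on $\widehat X$ to $\operatorname{dist}(W_\zeta(g),M)$ and $\rho(W_\zeta(g))$, and put $\widehat F(\zeta)=W_\zeta(\mathbf g(\zeta))$. Then $\widehat F$ maps $(\widehat X,\widehat B)$ continuously into $(U,U\cap\Gamma^r)$, and it equals $F$ on $X\times\{0\}$. Hence $F_*$ factors through $H_j(\widehat X,\widehat B)=0$, which proves (A.8). $\square$

### A.6 Proof of Theorem 2 in positive degrees

Let $k\ge1$. Take $i=1$ in part (a) and $i=k$ in part (b). Put
$$\eta_0=1/100,\qquad\eta_1=\eta_0/(100L),\qquad a_i=\min(a_{i,\eta_0},a_{i,\eta_1}).$$
We first prove that $H_k(M)\cong H_k(M')$ under the conditions
$$d\ge C_0(k+1)\log(2k+2),\qquad14v\le a_i\,d^{i/2}\sigma_d,\tag{A.10}$$
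where $C_0$ is a large absolute constant.

**A common subspace.** Apply Lemma 1 with $\delta=\min(\eta_1,v)$, and put $\Gamma=G\cup G'$. Both $M\setminus\Gamma$ and $M'\setminus\Gamma$ have volume at most $2v$, and $\Gamma^{0.9}\subset U\cap U'$.

Let $u$ and $u'$ be the functions of Section A.4 on $M$ and $M'$, for this set $\Gamma$. By (A.4), $u(x)>\eta_0/2$ implies $\Pr(Y_x\notin\Gamma)\ge1/2$. So (A.3) gives $\operatorname{vol}\{u>\eta_0/2\}\le4v$, and the same holds for $u'$. Define
$$G_1=\{y\in G:\ u(y)\le\eta_0/2,\ u'(\operatorname{pr}'y)\le\eta_0/2\},$$
define $G_1'$ symmetrically, and put $\Gamma_1=G_1\cup G_1'$. By property 3 of Lemma 1,
$$\operatorname{vol}(M\setminus\Gamma_1)\le2v+4v+8v=14v,$$
and likewise for $M'$.

Let $\Omega=\Gamma_1^{5\eta_1}\subset U\cap U'$. Apply Proposition 6(i) with $\Gamma_1$, $\eta_1$ and $j=k$. It shows that both maps
$$H_k(U)\longleftarrow H_k(\Omega)\longrightarrow H_k(U')\tag{A.11}$$
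are surjective.

**Equality of the kernels.** Each $p\in\Omega$ is within $6\eta_1$ of some $y\in M$ with $u(y)\le\eta_0/2$. Hence $|p-\operatorname{pr}p|\le6\eta_1$, and
$$\operatorname{dist}(\operatorname{pr}p,\Gamma)\le11\eta_1\le\eta_0,\qquad u(\operatorname{pr}p)\le\eta_0/2+12L\eta_1\le\eta_0 .$$

Let $z$ be a $k$-cycle in $\Omega$ that bounds in $U$. Then $\operatorname{pr}z$ bounds in $M$. By Proposition 6(ii), applied with $\Gamma$, $\eta_0$ and $j=k+1$, it bounds in $\Gamma^{0.9}$. The straight line homotopy from $z$ to $\operatorname{pr}z$ also lies in $\Gamma^{0.9}\subset U'$. So $z$ bounds in $U'$.

By symmetry, the two surjections in (A.11) have the same kernel. Therefore $H_k(M)\cong H_k(M')$.

**Part (a).** If $c_*$ is small enough, then $1\le k\le c_*d/\log d$ implies the first condition of (A.10). It also forces $a_1\sqrt d\ge14$, which gives the second condition, because $v<\sigma_d$.

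**Part (b).** We have $\sigma_{m-1}\le\sqrt m\,\sigma_m$ for all $m\ge1$, and so $\sigma_{d-k}\le d^{k/2}\sigma_d$. The second condition of (A.10) therefore holds once $c_k\le a_k/14$. The first condition fails for only finitely many $d$, bounded in terms of $k$.

Decrease $c_k$ so that, for each of those $d$, the number $c_k\sigma_{d-k}$ is less than the volume of a cap of radius $1/2$ in $S^d$. With $\varepsilon<1/2$, (G3) then gives $d_H(M,M')<1$. For $x\in M$, the segment from $x$ to $\operatorname{pr}'x$ lies in $U$. Projecting it onto $M$ shows that $\operatorname{pr}\circ\operatorname{pr}'$ is homotopic to the identity of $M$. By symmetry, $M$ and $M'$ are homotopy equivalent. This completes the proof. $\square$
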